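# A Short Proof of the Depth Truncation Guarantee for Tree Ensemble Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input that maximizes the prediction of a tree ensemble can be found by mixed-integer optimization. Mišić (2020) proved that if the split constraints below depth $d$ are discarded, the resulting loss is at most a weighted sum of the ranges of the leaf predictions below that depth. We give a short, self-contained proof of this theorem. Instead of determining the part of each tree in which a solution is supported, we take one leaf in the support and inspect one constraint, at the split where that leaf parts from the correct leaf. This removes the decomposition lemmas, case analysis and auxiliary optimization problems of the original proof. The same argument bounds the loss from discarding an arbitrary set of splits.

**Key words:** tree ensembles; mixed-integer optimization; depth truncation; approximation guarantees.

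## 1. Introduction

A decision tree assigns a number to an input by asking a sequence of yes-or-no questions, and a tree ensemble forms a weighted sum of the numbers assigned by several trees. When the input is something we control, such as a vector of prices, it is natural to look for the input with the highest prediction.

Mišić (2020) modeled this task as a mixed-integer optimization (MIO) problem with two constraints per split. Deep trees have many splits, so he also studied the relaxation that keeps only the constraints down to depth $d$. Theorem 1 of his paper bounds in advance how much is lost by using the decision that this relaxation recommends. That theorem is our subject.

This paper contributes the following:

1. **A simpler proof.** We prove the theorem with its original hypotheses and constants. The proof rests on one observation: a wrong leaf can receive positive weight only if the split at which it parts from the correct leaf has been omitted. No external result is used.
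2. **Arbitrary sets of splits.** The observation makes no reference to depth. It therefore gives a guarantee for any choice of omitted splits, and for tree weights of either sign.

Section 2 describes earlier work and compares the two proofs. Section 3 sets up the model and states the results, and Section 4 concludes. The proofs are in the electronic companion, which follows the references.

## 2. Literature review

The formulation, the relaxations and the theorem considered here are all due to Mišić (2020). Several papers have since studied optimization over trained trees. Mistry et al. (2021) add a convex penalty and develop a branch-and-bound method, noting that reducing the height of the trees can speed up its bounding step. Biggs and Perakis (2023) give tighter formulations, and Kim et al. (2025) derive formulations from a connection with multilinear optimization. Biggs et al. (2023) prove guarantees for a different approximation, in which one optimizes over a sample of the trees.

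The closest work to ours is the original proof (Mišić 2020, Section EC.1.5), which is the only earlier proof of the theorem that we know. It follows the decision down each tree until it meets a leaf or a split at depth $d$, and shows that every subtree branching off this path has zero weight. Two lemmas then identify the union of these subtrees as the complement of a leaf (Lemma EC.1) or of the leaves under a split (Lemma EC.2, whose proof is omitted there). Three cases follow, two of which bound the error by maximizing and minimizing over a face of the simplex. A separate result (Proposition 4) shows that the full formulation determines the leaf variables uniquely.

Our proof never forms this union, so it needs neither lemma and does not distinguish the three cases. Uniqueness follows from the same observation as the error bound. We do retain the routine parts of the original: the feasibility of the correct leaf, and the fact that deleting constraints cannot lower a maximum. The elementary fact that some split separates any two leaves also appears there, inside the proof of Lemma EC.1. The saving comes from applying that fact directly and asking how deep the separating split can be.

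Reasoning about such constraints one pair of variables at a time is familiar in disjunctive optimization. The two constraints of a split have the form of an independent branching constraint (Vielma and Nemhauser 2011), and Huchette and Vielma (2019) characterize formulations of this kind through biclique covers of the pairs of variables that must not be positive together. Our argument takes this point of view, although it uses none of their results.

## 3. Model

Sections 3.1 and 3.2 recall the setting of Mišić (2020). Section 3.3 states the observation behind the proof, and Section 3.4 states the guarantee.

### 3.1. Background

We are given $T$ finite rooted binary trees. Tree $t$ has a weight $\lambda_t$, a set of leaves $\mathbf{leaves}(t)$, and a prediction $p_{t,\ell}\in\mathbb R$ at each leaf $\ell$. Its other nodes are called *splits*. The root has depth 1, and a child is one level deeper than its parent.

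The two *sides* of a split $s$ are the sets $\mathbf{left}(s)$ and $\mathbf{right}(s)$ of leaves in its left and right subtrees. The *fork* of two distinct leaves of a tree is the last node common to their paths from the root. It is a split, and the two leaves lie on opposite sides of it.

Each split asks a question about one coordinate of the input $\mathbf X=(X_1,\dots,X_n)$, and the answer "yes" leads left. The input is encoded by a binary vector $\mathbf x$ as follows.

- For a numeric variable $i$ with thresholds $a_{i,1}<\dots<a_{i,K_i}$, the entry $x_{i,j}$ indicates that $X_i\le a_{i,j}$, and we require $x_{i,1}\le\dots\le x_{i,K_i}$. If split $s$ asks whether $X_i\le a_{i,j}$, we put $q_s(\mathbf x)=x_{i,j}$.
- For a categorical variable $i$, the entry $x_{i,j}$ indicates that $X_i=j$, and we require $\sum_j x_{i,j}=1$. If split $s$ asks whether $X_i\in A$, we put $q_s(\mathbf x)=\sum_{j\in A}x_{i,j}$.

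Let $\mathcal E$ be the set of binary vectors meeting these requirements. For $\mathbf x\in\mathcal E$, each $q_s(\mathbf x)$ is 0 or 1. Starting at the root of tree $t$, and moving left when $q_s(\mathbf x)=1$ and right when $q_s(\mathbf x)=0$, we arrive at a leaf $\ell_t(\mathbf x)$. The prediction of the ensemble is

$$
F(\mathbf x)=\sum_{t=1}^T\lambda_t\,p_{t,\ell_t(\mathbf x)}.
$$

### 3.2. Optimization model

Let $\Omega$ be the set of pairs $(t,s)$ in which $s$ is a split of tree $t$. For $\bar\Omega\subseteq\Omega$, problem $P(\bar\Omega)$ is

$$
\begin{aligned}
\underset{\mathbf x\in\mathcal E,\ \mathbf y\ge \mathbf 0}{\text{maximize}}\quad
&\sum_{t=1}^T\lambda_t\sum_{\ell\in\mathbf{leaves}(t)}p_{t,\ell}\,y_{t,\ell} && &&\text{(1a)}\\
\text{subject to}\quad
&\sum_{\ell\in\mathbf{leaves}(t)}y_{t,\ell}=1, &&t=1,\dots,T, &&\text{(1b)}\\
&\sum_{\ell\in\mathbf{left}(s)}y_{t,\ell}\le q_s(\mathbf x), &&(t,s)\in\bar\Omega, &&\text{(1c)}\\
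&\sum_{\ell\in\mathbf{right}(s)}y_{t,\ell}\le 1-q_s(\mathbf x), &&(t,s)\in\bar\Omega. &&\text{(1d)}
\end{aligned}
$$

A split $s$ of tree $t$ is *omitted* if $(t,s)\notin\bar\Omega$. The *full problem* is $P(\Omega)$, and its optimal value is denoted by $Z^*_{MIO}$.

### 3.3. Theoretical properties

The following proposition contains everything we need to know about the constraints.

**Proposition 1.** *Let $\mathbf x\in\mathcal E$.*

*(a) Put $\tilde y_{t,\ell}=1$ if $\ell=\ell_t(\mathbf x)$, and $\tilde y_{t,\ell}=0$ otherwise. Then $(\mathbf x,\tilde{\mathbf y})$ is feasible for the full problem, with objective value $F(\mathbf x)$.*

*(b) Let $(\mathbf x,\mathbf y)$ be feasible for $P(\bar\Omega)$. If $y_{t,\ell}>0$ and $\ell\ne\ell_t(\mathbf x)$, then the fork of $\ell$ and $\ell_t(\mathbf x)$ is omitted.*

The proof is in Section EC.1.1. The full problem omits no split, so part (b) and constraint (1b) show that $\tilde{\mathbf y}$ is the only way to complete $\mathbf x$ to a feasible solution of it. Thus $F(\mathbf x)$ is exactly the objective value of $\mathbf x$ in the full problem, which Mišić (2020) calls its true objective.

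### 3.4. Depth $d$ approximation

Fix a depth $d\ge1$. Let $\bar\Omega_d$ consist of the pairs $(t,s)$ in which $s$ has depth at most $d$, and let $Z^*_{MIO,d}$ be the optimal value of $P(\bar\Omega_d)$. For a split $s$ of tree $t$, put

$$
\delta_{t,s}=\max_{S\in\{\mathbf{left}(s),\,\mathbf{right}(s)\}}\Big(\max_{\ell\in S}p_{t,\ell}-\min_{\ell\in S}p_{t,\ell}\Big).
$$

Let $\Delta_t$ be the largest $\delta_{t,s}$ over the splits of tree $t$ at depth exactly $d$, with $\Delta_t=0$ if there are none. In words, $\Delta_t$ is the largest difference in prediction between two leaves on the same side of a depth $d$ split.

**Theorem 1 (Mišić 2020).** *Assume that every $\lambda_t$ is nonnegative. For any optimal solution $(\mathbf x,\mathbf y)$ of $P(\bar\Omega_d)$, the true objective $Z_d=F(\mathbf x)$ satisfies*

$$
Z^*_{MIO,d}-\sum_{t=1}^T\lambda_t\Delta_t\;\le\;Z_d\;\le\;Z^*_{MIO}\;\le\;Z^*_{MIO,d}.
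$$

The proof, in Section EC.1.2, bounds the error at each leaf of positive weight and then averages.

Depth enters that proof only to describe which forks are omitted, so the argument applies to any $\bar\Omega$. Define

$$
\rho_{t,s}=\max\big\{\,|p_{t,\ell}-p_{t,\ell'}| : \ell\in\mathbf{left}(s),\ \ell'\in\mathbf{right}(s)\big\},
$$

and let $\Gamma_t$ be the largest $\rho_{t,s}$ over the omitted splits of tree $t$, with $\Gamma_t=0$ if there are none.

**Proposition 2.** *Let the weights $\lambda_t$ be arbitrary real numbers, and let $\bar\Omega\subseteq\Omega$. If $(\mathbf x,\mathbf y)$ is optimal for $P(\bar\Omega)$, with value $\bar Z$, then*

$$
\bar Z-\sum_{t=1}^T|\lambda_t|\,\Gamma_t\;\le\;F(\mathbf x)\;\le\;Z^*_{MIO}\;\le\;\bar Z .
$$

This is proved in Section EC.1.3 and is not needed for Theorem 1. For $\bar\Omega=\bar\Omega_d$ we have $\Gamma_t=\Delta_t$, because two distinct leaves have a fork deeper than $d$ exactly when they lie on the same side of a depth $d$ split. The proposition also permits other choices. For example, in a random forest, where $\lambda_t=1/T$, omitting every split with $\rho_{t,s}\le\varepsilon$ costs at most $\varepsilon$, whatever the depths of those splits.

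## 4. Conclusion

We have derived the depth truncation guarantee from a single constraint per leaf, the one at its fork with the correct leaf. The argument shows that the error of a tree is controlled by the differences in prediction across its omitted splits. Whether choosing the splits by these differences also gives faster solution times than choosing them by depth is a question for computational study.

## References

Biggs M, Hariss R, Perakis G (2023) Constrained optimization of objective functions determined from random forests. *Production and Operations Management* 32(2):397–415.

Biggs M, Perakis G (2023) Tightness of prescriptive tree-based mixed-integer optimization formulations. arXiv:2302.14744.

Huchette J, Vielma JP (2019) A combinatorial approach for small and strong formulations of disjunctive constraints. *Mathematics of Operations Research* 44(3):793–820.

Kim J, Richard J-PP, Tawarmalani M (2025) A reciprocity between tree ensemble optimization and multilinear optimization. *Operations Research* 73(5):2610–2626.

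Mišić VV (2020) Optimization of tree ensembles. *Operations Research* 68(5):1605–1624. First version 2017, arXiv:1705.10883.

Mistry M, Letsios D, Krennrich G, Lee RM, Misener R (2021) Mixed-integer convex nonlinear optimization with gradient-boosted trees embedded. *INFORMS Journal on Computing* 33(3):1103–1119.

Vielma JP, Nemhauser GL (2011) Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming* 128(1–2):49–72.

---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

Call the upper bounds in (1c) and (1d) the *capacities* of the left and right sides of $s$. They are 0 and 1 in some order. By definition, the path to $\ell_t(\mathbf x)$ always takes the side of capacity 1.

(a) Under $\tilde{\mathbf y}$, a side has total weight 0 unless it contains $\ell_t(\mathbf x)$, in which case its weight and its capacity are both 1. So (1c) and (1d) hold at every split. Constraint (1b) and the objective value are immediate.

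(b) At the fork, the path to $\ell_t(\mathbf x)$ takes the side that does not contain $\ell$. Hence $\ell$ lies on the side of capacity 0. If the fork were not omitted, the constraint for that side and $\mathbf y\ge\mathbf 0$ would force $y_{t,\ell}=0$. $\square$

### EC.1.2. Proof of Theorem 1

Proposition 1(a) gives $Z_d\le Z^*_{MIO}$. Deleting constraints cannot lower a maximum, so $Z^*_{MIO}\le Z^*_{MIO,d}$.

Suppose that $y_{t,\ell}>0$ and $\ell\ne\ell_t(\mathbf x)$. By Proposition 1(b), the fork of these two leaves is deeper than $d$. Both leaves therefore lie on the same side of the fork's ancestor at depth $d$, which gives

$$
p_{t,\ell}\le p_{t,\ell_t(\mathbf x)}+\Delta_t .
$$

Since $\Delta_t\ge0$, this also holds for $\ell=\ell_t(\mathbf x)$, and so for every leaf of positive weight. Using (1b) and $\lambda_t\ge0$, we conclude that

$$
Z^*_{MIO,d}=\sum_{t=1}^T\lambda_t\sum_{\ell\in\mathbf{leaves}(t)}p_{t,\ell}\,y_{t,\ell}
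\;\le\;\sum_{t=1}^T\lambda_t\big(p_{t,\ell_t(\mathbf x)}+\Delta_t\big)
=Z_d+\sum_{t=1}^T\lambda_t\Delta_t .\qquad\square
$$

### EC.1.3. Proof of Proposition 2

The last two inequalities follow as in Section EC.1.2. By Proposition 1(b), $|p_{t,\ell}-p_{t,\ell_t(\mathbf x)}|\le\Gamma_t$ whenever $y_{t,\ell}>0$. Hence, by (1b),

$$
\bar Z-F(\mathbf x)=\sum_{t=1}^T\lambda_t\sum_{\ell\in\mathbf{leaves}(t)}y_{t,\ell}\big(p_{t,\ell}-p_{t,\ell_t(\mathbf x)}\big)\;\le\;\sum_{t=1}^T|\lambda_t|\,\Gamma_t .\qquad\square
$$
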